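\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\widetilde{T}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A polynomial gap between deterministic and randomized acceleration of the regularized Jacobi iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the regularized Jacobi iteration a coordinator broadcasts a joint decision and each agent returns its proximal best response. We ask how fast the same agents can be driven to the optimum if the coordinator, which sees only their replies, may choose its broadcasts freely in a bounded set. The cost is $L$-smooth and strongly convex with condition number $\kappa$, and the ratio of the regularization coefficient $c$ to $L$ is fixed. We prove that, with polynomially many agents of polynomial dimension, every deterministic coordinator needs $\Omega(\kappa^{s}\log(1/\varepsilon))$ rounds to reach accuracy $\varepsilon$, for every
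\[
s<s^*=\frac{\pi}{2\big(\pi-\arcsin\frac{L}{L+4c}\big)} .
\]
The exponent $s^*$ always exceeds $1/2$, equals $3/5$ at $c=L/4$, and tends to $1$ as $c/L\to0$. Nesterov's rate is thus out of reach, although the replies are exact and no constraint is active. In contrast, we construct a randomized coordinator that succeeds with probability at least $3/4$ in $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ rounds, for any number of agents and any compact convex local constraints. Randomization therefore changes the exponent of the condition number.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{D}{ecentralized} schemes for a shared convex cost often have two layers. Each agent solves a local problem over its private constraint set, and a coordinator collects the solutions and decides what to broadcast next. In the regularized Jacobi iteration, as studied by Deori, Margellos and Prandini \cite{DMP}, the local problem is a best response with a proximal term, and the coordinator simply rebroadcasts what it receives.

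The coordinator is the easier layer to modify. It could apply momentum, Anderson mixing or a quasi-Newton correction, or spend some rounds probing the agents, without any change to their controllers. For quadratic costs, in the regime of \cite[Theorem~1]{DMP}, momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. We show that for general convex costs and large populations this improvement is impossible for every deterministic coordinator with bounded broadcasts, and that a randomized one nearly attains it.

\subsection{Related work}

Jacobi methods and their regularized versions are classical \cite{BT,Cohen}. The analysis in \cite{DMP} identifies the iteration with a scaled projected gradient method when the cost is quadratic, and treats general smooth costs by a separate descent argument. Banjac, Margellos and Goulart \cite{BMG} later gave conditions for convergence of the iterates and for a linear rate. Park \cite{Park} added momentum and restarts to the related additive Schwarz method for convex problems, and observed acceleration numerically. These works study particular update rules, whereas our lower bound concerns arbitrary ones.

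The closest lower bound is that of Vasin and Gasnikov \cite{VG}. They consider linear-span methods whose gradients are corrupted with relative error $\sin\theta$, and obtain the exponent $\pi/(2(\pi-\theta))$ by potential theory, in the tradition of \cite{DTT}. Their corrupted gradient is a nonsymmetric affine map with spectrum in a lens. Lemma~\ref{lm:lens} below is their construction, with minor changes, and is the source of our exponent. Their bound does not transfer directly, because best responses are not corrupted: all replies must be exactly optimal for one convex function, and the coordinator can check this. Indeed, for any fixed number of agents, a deterministic coordinator attains the exponent $1/2+o(1)$ (Theorem~\ref{thm:upper}).

Woodworth and Srebro \cite{WS} separated deterministic from randomized methods for finite sums. In the smooth strongly convex case their gap concerns the number of summands, and both complexities scale as $\sqrt\kappa$. The gap proved here is in the exponent of $\kappa$.

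We also borrow several standard ideas. The lower bound uses resisting rotations \cite{NY}, smooth convex interpolation \cite{THG}, and uniform sampling of rows with small leverage \cite{CLMMPS}. The upper bound uses random subsets to limit interference between blocks, as in parallel coordinate descent \cite{RT}, and inexact proximal steps computed by an inner method, as in \cite{LMH}.

\subsection{Contributions and organization of the paper}

For smooth strongly convex costs and a fixed ratio $c/L>0$, we establish the following.
\begin{enumerate}
\item Every deterministic coordinator that sees only the replies, and whose broadcasts have norm at most $B$, needs $\Omega(\kappa^s\log(1/\varepsilon))$ rounds in the worst case, for every $s<s^*$. No linear-span, symmetry or continuity condition is imposed on it. The number of agents and their dimensions are polynomial in $\kappa$, $\log(1/\varepsilon)$ and $\log B$.
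\item A randomized coordinator with $B=O(\kappa)$ needs only $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ rounds to succeed with probability $3/4$, uniformly in the number of agents, their dimensions and their constraint sets.
\item With $m$ agents, $m\kappa^{1/2+o(1)}\log(1/\varepsilon)$ rounds suffice deterministically. Hence the population in the first result must grow polynomially with $\kappa$.
\end{enumerate}
We do not prove that $s^*$ is the exact deterministic exponent.

Section~\ref{sec:form} defines the model. Section~\ref{sec:lower} states and proves the lower bound. Section~\ref{sec:rand} presents the upper bounds, whose proofs are in the Appendix. Section~\ref{sec:concl} lists what remains open.

\section{Decentralized problem formulation}\label{sec:form}

\subsection{Problem statement}

Agent $i=1,\ldots,m$ controls a block $x^i\in X^i\subseteq\R^{n_i}$ of $x\in\R^n$, and the common goal is to solve
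\[
\mathcal P:\quad \min_{x\in X} f(x),\qquad X=X^1\times\cdots\times X^m .
\]
We write $x^{-i}$ for the blocks other than the $i$-th and $\nabla^if$ for the $i$-th block of the gradient. Vector norms are Euclidean.

\begin{assumption}\label{ass:main}
The function $f:\R^n\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Each $X^i$ is non-empty, compact and convex. The minimizer $x^*$ of $\mathcal P$ satisfies $\|x^*\|\le1$.
\end{assumption}

The last condition only fixes the unit of length. We set $\kappa=L/\mu$.

\subsection{Coordinators for the regularized Jacobi mapping}

Given $c>0$, the reply of agent $i$ to a broadcast $x\in\R^n$ is
\begin{equation}\label{eq:T}
\T^i(x)=\arg\min_{y^i\in X^i}\big\{f(y^i,x^{-i})+c\|y^i-x^i\|^2\big\}.
\end{equation}
Let $\T=(\T^1,\ldots,\T^m)$, and put $\rho=2c$ throughout.

A \emph{coordinator} knows $m$, $n_1,\ldots,n_m$, $\mu$, $L$ and $c$, and has no other access to $\mathcal P$ than the following. In round $t=1,\ldots,k$ it chooses $x_t\in\R^n$ as an arbitrary function of the previous replies, and receives $\T(x_t)$. It then outputs a point $\hat x\in\R^n$. It has \emph{range} $B$ if $\|x_t\|\le B$ whatever the previous replies were. A randomized coordinator may also use random numbers that are independent of the instance. The algorithm of \cite{DMP} is the rule $x_{t+1}=\T(x_t)$.

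By the optimality conditions of \eqref{eq:T}, the step $d=\T(x)-x$ satisfies
\begin{gather}
(\nabla f(x)+h)^\top(x'-\T(x))\ge0\quad\text{for all }x'\in X,\label{eq:VI}\\
h^\top d\ge\rho\|d\|^2,\qquad \|h\|\le(L+\rho)\|d\|,\label{eq:h}
\end{gather}
where $h^i=\nabla^if(x^i+d^i,x^{-i})-\nabla^if(x)+\rho d^i$.

\begin{remark}[Two benchmarks]\label{rem:bench}
For $x\in X$, taking $x'=x$ and $x'=x^*$ in \eqref{eq:VI} gives the standard estimates
\[
f(\T(x))\le f(x)-(\rho-L/2)\|d\|^2,\qquad
f(\T(x))-f(x^*)\le\frac{(2L+\rho)^2}{2\mu}\|d\|^2 .
\]
For fixed $c/L>1/4$, the plain iteration therefore reduces the optimality gap by a factor $1-\Omega(1/\kappa)$ per round, for every $m$. In particular, $c$ need not grow with $m$.

Now let $f(x)=x^\top Qx+b^\top x$ with $Q$ symmetric, and let $Q_d$ be the block diagonal part of $Q$. Then $\T$ is a projected gradient step in the metric $Q_d+cI$ \cite[Section~III-C]{DMP}. If $Q\preceq Q_d+cI$, which holds whenever $c\ge L/2$, Nesterov's momentum \cite{Nesterov} in this metric is a deterministic coordinator with rate $1-\Omega(1/\sqrt\kappa)$.
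\end{remark}

\section{Main lower bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
Fix $L,c>0$ and $\theta\in(0,\pi/2)$ with $\sin\theta<L/(L+4c)$. Let
\[
s=\frac{\pi}{2(\pi-\theta)},\qquad q=\frac{1-(4/\kappa)^s}{1+(4/\kappa)^s}.
\]
There is a constant $C$, depending only on $c/L$ and $\theta$, with the following property. Let $\kappa\ge C$, $k\ge1$, $B\ge1$, and
\begin{equation}\label{eq:m}
m\ge C\kappa k^8\big(k+\log(B\kappa)\big),\qquad n_i\ge3k+3\quad\text{for all }i .
\end{equation}
Then, for every deterministic coordinator with $k$ rounds and range $B$, there is an instance satisfying Assumption~\ref{ass:main} on which
\[
\|\hat x-x^*\|\ge q^k/\sqrt2 .
\]
The sets $X^i$ are balls that contain the optimal decisions and all replies in their interiors.
\end{thm}

\begin{cor}\label{cor:lower}
Fix $L$, $c$ and $\theta$ as above, and consider deterministic coordinators with $k$ rounds and range $B$ in dimensions satisfying \eqref{eq:m}.
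\begin{enumerate}
\item For large $\kappa$ and $\varepsilon\le1/2$, guaranteeing $\|\hat x-x^*\|\le\varepsilon$ requires $k=\Omega(\kappa^s\log(1/\varepsilon))$.
\item For large $k$ and $\kappa=k^{1/s}$, the worst-case value of $f(\hat x)-f(x^*)$ is $\Omega(Lk^{-2+2\theta/\pi})$.
\end{enumerate}
\end{cor}

Both parts follow from $\log(1/q)=O(\kappa^{-s})$; the second also uses $f(\hat x)-f(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$. The second part rules out an $O(L/k^2)$ guarantee, uniform in the dimensions, for smooth convex costs. For $\varepsilon=1/2$, the first part holds with $O(\kappa^{10})$ agents for all ranges up to $e^{\kappa}$.

The proof lets most agents follow a script which imitates a gradient step for a nonsymmetric matrix. No function produces such replies to all broadcasts. We show, however, that a group of agents can justify its past replies by a convex function, provided that no member has been singled out by the broadcasts. An agent that is about to be singled out is retired, together with enough others to justify its past, and this group replies truthfully from then on. At least half of the agents follow the script to the end.

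\subsection{Preliminary results}

Multiplying $f$ and $c$ by the same constant does not change $\T$. Until the end of the proof of Theorem~\ref{thm:lower} we therefore take $L=2$, so that $\mu=2/\kappa$ and $(1+\rho)\sin\theta<1$. Fix $\gamma$ and $\Gamma$, depending only on $\rho$ and $\theta$, with
\begin{equation}\label{eq:gamma}
(1+\rho)\sin\theta<\gamma<\Gamma<1 ,
\end{equation}
and take $\kappa$ so large that $\mu\le1-\Gamma$, $2\mu<1$ and $q\ge1/2$. Constants in $O(\cdot)$ depend only on $\rho$ and $\theta$.

\subsubsection{A slowly converging linear model}

\begin{lemma}[after \cite{VG}]\label{lm:lens}
Let $N=2k+2$. There are $M,A\in\R^{N\times N}$, a unit vector $v\in\R^N$ and coordinate subspaces $\{0\}=E_0\subseteq\cdots\subseteq E_k$ such that $A$ is symmetric, $2\mu I\preceq A\preceq I$, $\|I-M\|\le1$, and
\begin{gather}
\|Mz\|\ge2\mu\|z\|,\qquad\|(M-A)z\|\le\sin\theta\,\|Mz\|\qquad\text{for all }z,\label{eq:MA}\\
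M(E_{t-1}-v)\subseteq E_t\quad(1\le t\le k),\qquad\operatorname{dist}(v,E_k)\ge q^k .\label{eq:chain}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal L\subset\mathbb C$ be the closed lens $|\arg\frac{\zeta-2\mu}{1-\zeta}|\le\theta$, including its vertices $2\mu$ and $1$. For $\zeta\in\mathcal L$, the angles at $2\mu$ and $1$ of the triangle $(2\mu,1,\zeta)$ sum to at most $\theta$. Hence
\begin{equation}\label{eq:lens}
2\mu\le\operatorname{Re}\zeta\le1,\qquad|\operatorname{Im}\zeta|\le|\zeta|\sin\theta,\qquad|1-\zeta|\le1 .
\end{equation}
Outside $\mathcal L$, the function $\omega=(\zeta-2\mu)/(\zeta-1)$ satisfies $|\arg\omega|<\pi-\theta$. Thus $\varphi=(1-\omega^s)/(1+\omega^s)$ is analytic there, with $|\varphi|<1$, $\varphi(\infty)=0$ and $\varphi(0)=q$. Let $\Pi$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. The maximum principle for $p\varphi^k$ gives $\max_{\mathcal L}|p|\ge q^k$ for all $p\in\Pi$.

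Let $p_*$ minimize $\max_{\mathcal L}|p|^2$ over the $k$-dimensional affine space $\Pi$. By the optimality condition for a maximum of smooth convex functions, and Carath\'eodory's theorem, there are maximizers $\zeta_0,\ldots,\zeta_k\in\mathcal L$ of $|p_*|$ and weights $\nu_j\ge0$ of sum one such that $p_*$ is stationary for the convex function $\sum_j\nu_j|p(\zeta_j)|^2$. This function is therefore at least $q^{2k}$ on $\Pi$.

Identify $\R^N$ with $\mathbb C^{k+1}$, and set $M=\operatorname{diag}(\zeta_j)$, $A=\operatorname{diag}(\operatorname{Re}\zeta_j)$ and $v=(\sqrt{\nu_j})_j$. Let $E_t$ be the real span of $Mv,\ldots,M^tv$. The matrix inequalities follow from \eqref{eq:lens}. Every element of $v-E_k$ equals $p(M)v$ for some $p\in\Pi$, which gives \eqref{eq:chain}. An orthogonal change of basis makes the nested spaces $E_t$ coordinate subspaces.
\end{proof}

\subsubsection{Online rounding}

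The script has to ignore very small changes in a broadcast while remaining Lipschitz. A variant of the usual Lipschitz extension argument achieves both.

\begin{lemma}\label{lm:round}
Let $\sigma>0$ and let $\xi_1,\ldots,\xi_k\in\R$ be revealed one at a time. One can choose each $z_t$ knowing only $\xi_1,\ldots,\xi_t$, so that $z_1=\xi_1$ and, for all $r,t$,
\begin{equation}\label{eq:round}
|z_t-\xi_t|\le2^k\sigma,\qquad|z_t-z_r|\le(|\xi_t-\xi_r|-2\sigma)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma_t=2^{k+1-t}\sigma$. After step $t$ we maintain, for all $r,r'\le t$,
\[
|z_r-\xi_r|\le\sigma_1-\sigma_t,\qquad|z_r-z_{r'}|\le(|\xi_r-\xi_{r'}|-\sigma_t)_+ .
\]
This holds for $t=1$. At step $t+1$, consider the interval with center $\xi_{t+1}$ and radius $\sigma_1-\sigma_{t+1}$, and the intervals with centers $z_r$ and radii $(|\xi_{t+1}-\xi_r|-\sigma_{t+1})_+$, $r\le t$. Since $\sigma_t=2\sigma_{t+1}$, the triangle inequality shows that any two of them intersect. They therefore have a common point, which we take as $z_{t+1}$.
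\end{proof}

\subsubsection{Interpolation of gradients}

Finitely many triples $(x_a,g_a,f_a)$ are the points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if and only if
\[
f_b\ge f_a+g_a^\top(x_b-x_a)+\tfrac1{2\Lambda}\|g_b-g_a\|^2
\]
for all $a,b$ \cite{THG}. Apply this to $\psi+\frac\Gamma2\|\cdot\|^2$ with $\Lambda=2\Gamma$. It follows that triples $(x_a,g_a,\psi_a)$ are interpolated by a function $\psi$ with $\Gamma$-Lipschitz gradient whenever, for all $a,b$,
\begin{equation}\label{eq:THG}
\psi_b-\psi_a\le\tfrac12(g_a+g_b)^\top(x_b-x_a)+\tfrac\Gamma4\|x_b-x_a\|^2-\tfrac1{4\Gamma}\|g_b-g_a\|^2 .
\end{equation}
In the next lemma, a class will consist of the points examined by one agent.

\begin{lemma}\label{lm:interp}
There is $\tau_0>0$, depending only on $\gamma$ and $\Gamma$, such that the following holds with $\tau=\tau_0/k^2$. Let $\mathcal U,\mathcal W$ be Euclidean spaces, and let finitely many triples $(u_a,w_a,g_a)\in\mathcal U\times\mathcal W\times\mathcal W$ be divided into classes of size at most $k$. Put $\ell_{ab}=\|(u_a,w_a)-(u_b,w_b)\|$, and assume that
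\begin{enumerate}
\item[(i)] $\|g_a\|\le\gamma\|w_a\|$ for every $a$;
\item[(ii)] $|w_a^\top w_b|$, $|g_a^\top w_b|$ and $|g_a^\top g_b|$ are at most $\tau\|w_a\|\|w_b\|$ if $a,b$ are in different classes;
\item[(iii)] $\|g_a-g_b\|\le\tau\ell_{ab}$ and $\|w_a-w_b\|\le\tau(\ell_{ab}+\|w_a\|)$ if $a,b$ are in the same class.
\end{enumerate}
Then some $\psi:\mathcal U\times\mathcal W\to\R$ with $\Gamma$-Lipschitz gradient satisfies $\nabla\psi(u_a,w_a)=(0,g_a)$ for all $a$.
\end{lemma}

\begin{proof}
For $a,b$ in different classes, (i) and (ii) give
\begin{equation}\label{eq:cross}
\ell_{ab}^2\ge(1-\tau)(\|w_a\|^2+\|w_b\|^2),\qquad
\|g_a-g_b\|^2\le(\gamma^2+\tau)(\|w_a\|^2+\|w_b\|^2).
\end{equation}
Together with (iii), this shows that $\|g_a-g_b\|^2\le\frac12(\gamma^2+\Gamma^2)\ell_{ab}^2$ for all pairs, if $\tau_0$ is small. The last two terms of \eqref{eq:THG} then sum to at least $\frac18(\Gamma^2-\gamma^2)\ell_{ab}^2$.

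Regard \eqref{eq:THG} as a system of difference constraints in the unknowns $\psi_a$. It is solvable if its right-hand sides have a nonnegative sum along every simple cycle. Taking $\tau_0\le(\Gamma^2-\gamma^2)/32$, it suffices to prove that, summing over the edges $(a,b)$ of such a cycle,
\begin{equation}\label{eq:cycle}
\Big|\sum\tfrac12(g_a+g_b)^\top(w_b-w_a)\Big|\le4k^2\tau\sum\ell_{ab}^2 .
\end{equation}

Suppose first that the cycle lies in one class. It has at most $k$ edges; let $D=\sum\ell_{ab}$. The left-hand side is unchanged if the vector $g$ of one vertex is subtracted from all the $g_a$. By (iii) it is thus at most $\tau D^2\le k\tau\sum\ell_{ab}^2$.

Suppose now that the cycle meets several classes. The terms $\frac12(g_b^\top w_b-g_a^\top w_a)$ telescope, so the sum on the left equals $\sum\omega_{ab}$, where
\[
2\omega_{ab}=g_a^\top w_b-g_b^\top w_a=g_a^\top(w_b-w_a)-(g_b-g_a)^\top w_a .
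\]
Cut the cycle into paths, each made of one edge between different classes and the edges inside a class that follow it. Such a path has at most $k$ edges; let $D$ be the sum of their lengths $\ell_{ab}$. By \eqref{eq:cross} for the first edge and the triangle inequality, $\|w_a\|\le2D$ at every vertex of the path. On the first edge, (ii) gives $|\omega_{ab}|\le4\tau D^2$. On the others, (i) and (iii) give
\[
|\omega_{ab}|\le\tfrac12\tau\|w_a\|(2\ell_{ab}+\|w_a\|)\le4\tau D^2 .
\]
The path contributes at most $4k\tau D^2\le4k^2\tau\sum_{\rm path}\ell_{ab}^2$. Summing over the paths proves \eqref{eq:cycle}.
\end{proof}

\subsection{Scripted replies and redundant groups}

Let $\delta_0\in(0,1/4)$ be a constant, depending only on $\rho$ and $\theta$, that is small enough for the proof of Proposition~\ref{prop:real}. Set
\begin{equation}\label{eq:par}
\delta=\frac{\delta_0\sqrt\mu}{k^2},\qquad
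\sigma=\frac{\delta\mu q^k}{2^k\sqrt N},\qquad
\beta=\frac1{16k},\qquad\eta=\frac{\beta\delta^2}{8}.
\end{equation}

We describe the script in local coordinates in $\R^N$, centered at the optimal decision. Suppose that agent $i$ receives $\xi^i_t\in E_{t-1}-v$ in rounds $t=1,2,\ldots$. Let $z^i_t$ be obtained by applying Lemma~\ref{lm:round} to each coordinate. The coordinates of $\xi^i_t$ outside $E_{t-1}$ agree with those of $\xi^i_1=z^i_1$, so \eqref{eq:round} gives $z^i_t\in E_{t-1}-v$. The \emph{scripted reply} $y^i_t$ is defined by
\begin{equation}\label{eq:script}
y^i_t-(I-M)z^i_t+\rho(y^i_t-\xi^i_t)=0 .
\end{equation}
By \eqref{eq:chain}, $y^i_t\in E_t-v$.

The \emph{history} of agent $i$ is $h^i_t=(\xi^i_1,\ldots,\xi^i_t)\in\R^{tN}$. For a set $G$ of agents, put
\[
\Sigma_t(G)=\sigma^2I+\sum_{i\in G}h^i_t(h^i_t)^\top .
\]
Call $G$ \emph{$(t,\alpha)$-redundant} if $(h^i_t)^\top\Sigma_t(G)^{-1}h^i_t\le\alpha$ for all $i\in G$. The left-hand side is the \emph{leverage} of $i$ in $G$. For $t=0$, every set is redundant by convention.

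\begin{proposition}\label{prop:real}
Let $0\le t\le k$ and let $G$ be $(t,\delta^2/2)$-redundant. There is a $\mu$-strongly convex function $f_G$ on $(\R^N)^G$, with $2$-Lipschitz gradient and minimizer $0$, such that for all $i\in G$ and $1\le r\le t$,
\[
y^i_r=\arg\min_{y\in\R^N}\big\{f_G(y,\xi_r^{-i})+c\|y-\xi_r^i\|^2\big\},
\qquad\text{where }\xi_r=(\xi^j_r)_{j\in G}.
\]
\end{proposition}

\begin{proof}
For $t=0$ take $f_G=\frac12\|\cdot\|^2$. Assume $t\ge1$.

1) \emph{A projector that nearly fixes the broadcasts.} Let $H$ be the matrix with rows $(h^i_t)^\top$, $i\in G$. Let $P$ be the orthogonal projector onto the span of its left singular vectors with singular value at least $\sigma$. Then $P\preceq2H\Sigma_t(G)^{-1}H^\top$, so $P_{ii}\le\delta^2$. Moreover, every column of $(I-P)H$ has norm at most $\sigma$.

Let $P$ act on $(\R^N)^G$ by $(Px)^i=\sum_jP_{ij}x^j$, and let $\iota_id$ denote the vector with $d$ in block $i$ and zero elsewhere. We have
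\begin{equation}\label{eq:P}
\|P\iota_id\|\le\delta\|d\|,\qquad\|(Px)^i\|\le\delta\|x\|,\qquad\|(I-P)\xi_r\|\le\sqrt N\sigma .
\end{equation}
Every scalar entry of $(I-P)(\xi_r-\xi_{r'})$ is at most $2\sigma$ in absolute value. Applying \eqref{eq:round} in each coordinate therefore gives
\begin{equation}\label{eq:zlip}
\|z^i_r-z^i_{r'}\|\le\|(P(\xi_r-\xi_{r'}))^i\|\le\delta\|\xi_r-\xi_{r'}\| .
\end{equation}

2) \emph{The data to be interpolated.} For $a=(i,r)$ write $z_a=z^i_r$, $d_a=y^i_r-\xi^i_r$ and $Y_a=\xi_r+\iota_id_a$. Define
\begin{gather*}
u_a=\sqrt\mu\,PY_a,\qquad w_a=(I-P)Y_a,\\
e_a=(I-A)(PY_a)^i-(I-M)z_a,\qquad g_a=\frac{(I-P)\iota_ie_a}{1-P_{ii}} .
\end{gather*}
The $i$-th block of $g_a$ is $e_a$. Let $\mathcal U$ and $\mathcal W$ be the ranges of $P$ and $I-P$. Form one class for each agent, and one more class containing only the triple $(0,0,0)$. We check the hypotheses of Lemma~\ref{lm:interp}; those involving the zero triple are trivial.

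3) \emph{Conditions (i) and (ii).} By \eqref{eq:script}, \eqref{eq:round} and \eqref{eq:par},
\begin{equation}\label{eq:d}
(1+\rho)d_a=-Mz_a+(z_a-\xi^i_r),\qquad\|z_a-\xi^i_r\|\le\delta\mu q^k .
\end{equation}
Since $z_a\in E_k-v$, Lemma~\ref{lm:lens} gives $\|Mz_a\|\ge2\mu q^k$. Hence
\begin{equation}\label{eq:dlow}
(1+\rho)\|d_a\|\ge(1-\delta)\|Mz_a\|,\qquad\sqrt N\sigma\le\delta\mu q^k=O(\delta\|d_a\|).
\end{equation}
From \eqref{eq:P}, \eqref{eq:d} and \eqref{eq:dlow} we get $(PY_a)^i=z_a+O(\delta\|d_a\|)$, and then
\[
w_a=\iota_id_a+O(\delta\|d_a\|),\qquad g_a=\iota_i(M-A)z_a+O(\delta\|d_a\|).
\]
By \eqref{eq:MA} and \eqref{eq:dlow},
\[
\|(M-A)z_a\|\le\frac{(1+\rho)\sin\theta}{1-\delta}\|d_a\| .
\]
In view of \eqref{eq:gamma}, condition (i) holds if $\delta_0$ is small. For different agents the leading terms lie in different blocks, so (ii) holds with $O(\delta)$ in place of $\tau$.

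4) \emph{Condition (iii).} Let $a=(i,r)$ and $b=(i,r')$. The vectors $\xi_r$ and $Y_a$ differ only in block $i$, where $\rho\xi^i_r=(1+\rho)y^i_r-(I-M)z_a$. Using \eqref{eq:zlip},
\[
\rho\|\xi_r-\xi_{r'}\|\le(1+\rho)\|Y_a-Y_b\|+\delta\|\xi_r-\xi_{r'}\| .
\]
Also $\|Y_a-Y_b\|\le\ell_{ab}/\sqrt\mu$. For $\delta\le\rho/2$ it follows that $\|\xi_r-\xi_{r'}\|=O(\ell_{ab}/\sqrt\mu)$. By \eqref{eq:zlip} and \eqref{eq:P}, both $\|z_a-z_b\|$ and $\|(P(Y_a-Y_b))^i\|$ are $O(\delta\ell_{ab}/\sqrt\mu)$, and hence so is $\|g_a-g_b\|$. Finally, by \eqref{eq:P}, \eqref{eq:d} and \eqref{eq:dlow},
\[
\|w_a-w_b\|\le2\sqrt N\sigma+\|d_a-d_b\|=O\big(\|z_a-z_b\|+\delta\mu q^k\big)=O\big(\delta\ell_{ab}/\sqrt\mu+\delta\|w_a\|\big).
\]
Since $\delta\le\delta/\sqrt\mu=\delta_0/k^2$, conditions (ii) and (iii) hold with $\tau=\tau_0/k^2$ once $\delta_0$ is small.

5) \emph{The function.} With $\psi$ from Lemma~\ref{lm:interp}, set
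\[
f_G(x)=\frac12\sum_{i\in G}\big((Px)^i\big)^\top A(Px)^i+\frac12\|(I-P)x\|^2+\psi\big(\sqrt\mu\,Px,(I-P)x\big).
\]
For any $x$ and $\Delta$, the quantity $2[f_G(x+\Delta)-f_G(x)-\nabla f_G(x)^\top\Delta]$ lies between
\[
(2\mu-\Gamma\mu)\|P\Delta\|^2+(1-\Gamma)\|(I-P)\Delta\|^2
\quad\text{and}\quad
(1+\Gamma\mu)\|P\Delta\|^2+(1+\Gamma)\|(I-P)\Delta\|^2,
\]
and so between $\mu\|\Delta\|^2$ and $2\|\Delta\|^2$. Thus $f_G$ is $\mu$-strongly convex with $2$-Lipschitz gradient. The zero triple gives $\nabla f_G(0)=0$. For $a=(i,r)$,
\[
\nabla^if_G(Y_a)=y^i_r-(I-A)(PY_a)^i+e_a=y^i_r-(I-M)z^i_r .
\]
Hence \eqref{eq:script} is exactly the optimality condition of the local problem.
\end{proof}

The next proposition deals with a broadcast that destroys redundancy. The retired group has to be redundant only for the rounds before that broadcast.

\begin{proposition}\label{prop:split}
Assume \eqref{eq:m} with $C$ large enough, and let $1\le t\le k$. Let $S\subseteq\{1,\ldots,m\}$ be $(t-1,2\eta)$-redundant, with $\sum_{i\in S}\|h^i_t\|^2\le4kB^2m$. Then $S$ can be partitioned into a $(t,2\eta)$-redundant set $S'$ and a $(t-1,\delta^2/2)$-redundant set $G$ with $|G|\le m/(2k)$.
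\end{proposition}

\begin{proof}
Starting from $S$, repeatedly remove an agent whose leverage at time $t$ in the current set exceeds $\eta$. This ends with a $(t,\eta)$-redundant set $S_0$. By the matrix determinant lemma, each removal multiplies $\det\Sigma_t$ by less than $1-\eta$. The eigenvalues of $\Sigma_t$ remain in $[\sigma^2,\sigma^2+4kB^2m]$. Since $1/\eta=O(\kappa k^5)$ and $\log(1/\sigma)=O(k+\log\kappa)$,
\[
|S\setminus S_0|\le\frac{kN}{\eta}\log\Big(1+\frac{4kB^2m}{\sigma^2}\Big)
=O\big(\kappa k^7(k+\log(B\kappa)+\log m)\big).
\]
By \eqref{eq:m}, this is at most $m/(4k)$ if $C$ is large enough.

Let $Z$ contain each element of $S$ independently with probability $\beta$. Consider any fixed $(r,2\eta)$-redundant set $R\subseteq S$, with $1\le r\le t$, and put
\[
\bar h^i=\Sigma_r(R)^{-1/2}h^i_r,\qquad\Xi=\sum_{i\in R}(\mathbf 1_{i\in Z}-\beta)\,\bar h^i(\bar h^i)^\top .
\]
We have $\|\bar h^i\|^2\le2\eta$ and $\sum_i\|\bar h^i\|^2\le kN$, so $\E\|\Xi\|_F^2\le2\beta\eta kN$. The event $\|\Xi\|>\beta/2$ therefore has probability at most $8\eta kN/\beta=\delta^2kN<1/4$. Outside this event,
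\begin{equation}\label{eq:sample}
\Sigma_r(R\cap Z)\succeq\tfrac\beta2\Sigma_r(R),\qquad
\Sigma_r(R\setminus Z)\succeq\big(1-\tfrac{3\beta}2\big)\Sigma_r(R)\succeq\tfrac12\Sigma_r(R).
\end{equation}
Also, $|Z|>4\beta m=m/(4k)$ with probability at most $1/4$. We can thus fix $Z$ with $|Z|\le m/(4k)$ such that \eqref{eq:sample} holds for $(R,r)=(S_0,t)$ and, if $t>1$, for $(R,r)=(S,t-1)$.

Put $S'=S_0\setminus Z$ and $G=S\setminus S'$. Then $|G|\le m/(2k)$, and $S'$ is $(t,2\eta)$-redundant by the second inequality in \eqref{eq:sample}. Since $G\supseteq Z$, the first inequality bounds the leverages in $G$ at time $t-1$ by $4\eta/\beta=\delta^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Replacing $f$ by $mf(\cdot/\sqrt m)$ and $X$ by $\sqrt mX$ preserves $\mu$ and $L$, and rescales $\T$ with the same $c$. We may therefore allow $\|x^*\|\le\sqrt m$ and $\|x_t\|\le B\sqrt m$, and have to prove $\|\hat x-x^*\|\ge q^k\sqrt{m/2}$.

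While replying to the coordinator, we build a partition of the agents into groups $G$, functions $f_G$, and matrices $O^i\in\R^{n_i\times N}$ with orthonormal columns. The cost will be
\begin{equation}\label{eq:f}
f(x)=\sum_Gf_G\Big(\big((O^i)^\top x^i-v\big)_{i\in G}\Big)+\frac12\sum_{i=1}^m\|x^i-O^i(O^i)^\top x^i\|^2 .
\end{equation}
Whenever a column of $O^i$ is fixed, it is chosen orthogonal to the columns fixed before and to the $i$-th blocks of all broadcasts made so far. For this purpose $\hat x$ counts as broadcast $k+1$. The choice is possible because $n_i\ge N+k+1$.

Initially all agents are \emph{active}. At the start of round $t$, the active set will be $(t-1,2\eta)$-redundant, and for an active agent exactly the columns of $O^i$ belonging to $E_{t-1}$ will have been fixed. Given $x_t$, we proceed as follows.
\begin{enumerate}
\item For each active agent compute $\xi^i_t=(O^i)^\top x^i_t-v$. The missing columns will be orthogonal to $x^i_t$, so $\xi^i_t$ and $O^i(O^i)^\top x^i_t$ are already determined, and $\xi^i_t\in E_{t-1}-v$. Note that $\sum_i\|\xi^i_t\|^2\le(B+1)^2m\le4B^2m$.
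\item Split the active set into $S'$ and $G$ by Proposition~\ref{prop:split}. \emph{Retire} $G$: fix the function $f_G$ given by Proposition~\ref{prop:real} for rounds $1,\ldots,t-1$, and complete $O^i$ for all $i\in G$.
\item The agents in $S'$ stay active. For $i\in S'$, fix the columns of $O^i$ belonging to $E_t$, and return
\begin{equation}\label{eq:reply}
O^i(y^i_t+v)+\frac{\rho}{1+\rho}\big(x^i_t-O^i(O^i)^\top x^i_t\big).
\end{equation}
This is determined because $y^i_t+v\in E_t$.
\item For every retired agent, return its exact unconstrained regularized best response for \eqref{eq:f}. This depends only on the function and the matrices of its own group, all of which have been fixed.
\end{enumerate}
After $\hat x$ is announced, the remaining active set $G_*$ is $(k,2\eta)$-redundant, and $2\eta\le\delta^2/2$. Retire it in the same way, using rounds $1,\ldots,k$. At most $m/(2k)$ agents were retired in each round, so $|G_*|\ge m/2$.

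The function \eqref{eq:f} is now defined. Its terms act on mutually orthogonal subspaces that span $\R^n$, so it is $\mu$-strongly convex with $2$-Lipschitz gradient. Its minimizer has blocks $x^{*i}=O^iv$ and norm $\sqrt m$.

All replies are exact for this function. This is clear for those of step 4. For those of step 3, the local problem separates into the range of $O^i$ and its orthogonal complement. Proposition~\ref{prop:real}, applied to the group that the agent eventually joined, identifies the first term of \eqref{eq:reply} as the solution in the range. The second term minimizes the quadratic on the complement. Choose $X^i$ as a ball that contains $x^{*i}$ and the $k$ replies of agent $i$ in its interior. Being deterministic, the coordinator makes the same broadcasts and gives the same output on this instance.

For $i\in G_*$ we have $(O^i)^\top\hat x^i\in E_k$. By \eqref{eq:chain},
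\[
\|\hat x^i-x^{*i}\|\ge\|(O^i)^\top\hat x^i-v\|\ge q^k .
\]
Summing the squares over $G_*$ completes the proof. \hfill$\square$

\subsection{Connection with inexact gradient algorithms}

The angle in Theorem~\ref{thm:lower} has a direct meaning. If no constraint is active, cocoercivity of $\nabla^if(\cdot,x^{-i})$ gives, for $d=\T(x)-x$,
\[
\|\nabla f(x)+(2c+L/2)d\|\le(L/2)\|d\| .
\]
The Jacobi step thus makes an angle of at most $\arcsin(L/(L+4c))$ with $-\nabla f(x)$. For a quadratic cost the deflection comes from a fixed symmetric matrix, and can be absorbed in the metric as in Remark~\ref{rem:bench}. The construction above shows that, in a large population, a nonquadratic cost can turn almost all of this angle into a rotation, which is the harmful kind of error in \cite{VG}.

\section{Extension to randomized coordinators}\label{sec:rand}

The function $f_G$ is chosen after the broadcasts to $G$ are known. This is essential, because against a function fixed in advance the coordinator can suppress the deflection by addressing random subsets of agents.

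For $\lambda>0$, let
\[
F_\lambda(a)=\min_{z\in X}\Big\{f(z)+\frac1{2\lambda}\|z-a\|^2\Big\}
\]
be the Moreau envelope of $\mathcal P$. Write $\rms{Y}=(\E\|Y\|^2)^{1/2}$. A \emph{$(\lambda,\alpha)$-estimator} is a procedure that, for every input $a\in\R^n$ and every instance satisfying Assumption~\ref{ass:main}, uses broadcasts and fresh random numbers to return $\hat g$ with
\[
\rms{\hat g-\nabla F_\lambda(a)}\le\alpha\|\nabla F_\lambda(a)\| .
\]
In this section and in the Appendix, implicit constants depend only on $c/L$. The first lemma builds an estimator from random colorings of the agents. The second increases $\lambda$ at an accelerated cost, while losing only an absolute constant in accuracy.

\begin{lemma}\label{lm:base}
For $\alpha\in(0,1/2]$ there is a $(1/\rho,\alpha)$-estimator with $O(\alpha^{-2}\log(1/\alpha))$ rounds, and a deterministic one with $O(m\log(1/\alpha))$ rounds. On input $a$, each of their broadcasts $x$ satisfies $\rms{x-x^*}=O(\|a-x^*\|)$.
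\end{lemma}

\begin{lemma}\label{lm:lift}
Let $K\ge2$ and $0<\alpha\le1/(432K^{3/2})$. A $(K\lambda,73\alpha)$-estimator can be obtained, with no further randomness, from $O(\sqrt K\log(1/\alpha))$ calls to a $(\lambda,\alpha)$-estimator. On input $a$, the input $y$ of each call satisfies $\rms{y-x^*}\le5\sqrt K\|a-x^*\|$.
\end{lemma}

\begin{thm}\label{thm:upper}
Fix $c/L>0$ and let $\varepsilon\in(0,1/2]$. There is a randomized coordinator with range $O(\kappa)$ and $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ rounds that, on every instance satisfying Assumption~\ref{ass:main}, achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $3/4$. A deterministic coordinator with range $O(\kappa)$ achieves this accuracy in $m\kappa^{1/2+o(1)}\log(1/\varepsilon)$ rounds. Here $o(1)\to0$ as $\kappa\to\infty$, uniformly in $m$, $n_i$ and $\varepsilon$.
\end{thm}

Theorem~\ref{thm:lower} applies to the same instances and the same range, so the two theorems separate the deterministic and randomized complexities. For example, take $c=L/4$, $\varepsilon=1/2$, and suitable dimensions $m=O(\kappa^{10})$ and $n_i=O(\kappa)$. Deterministic coordination then needs $\Omega(\kappa^{0.59})$ rounds, whereas $\kappa^{1/2+o(1)}$ rounds suffice with randomization.

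\section{Concluding remarks}\label{sec:concl}

The distinction between quadratic and general costs in \cite{DMP} reflects a difference in complexity. For fixed $c/L\ge1/2$, momentum accelerates the regularized Jacobi mapping on all strongly convex quadratics. On general smooth strongly convex costs with many agents, no deterministic coordinator of bounded range matches that rate, while a randomized one does so up to a factor $\kappa^{o(1)}$.

The exact deterministic exponent remains open, as does the smallest population for which the gap appears; the powers in \eqref{eq:m} have not been optimized. The lower bound does not cover coordinators that change $c$, receive cost values or gradients, or make broadcasts so large that \eqref{eq:m} fails.

\appendix

Let $p_\lambda(a)$ be the minimizer in the definition of $F_\lambda(a)$. We use the following standard facts \cite{BC}. The function $F_\lambda$ is convex and minimized at $x^*$, and its gradient $(a-p_\lambda(a))/\lambda$ is $1/\lambda$-Lipschitz. Its own Moreau envelope with parameter $\nu$ is $F_{\lambda+\nu}$. If $p$ is the proximal point of $a$ for a closed convex function minimized at $x^*$, then $\|a-p\|$ and $\|p-x^*\|$ are at most $\|a-x^*\|$. Finally, $\|p_\lambda(a)-x^*\|\le\|a-x^*\|/(1+\lambda\mu)$.

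\subsubsection*{Proof of Lemma \ref{lm:base}}

Let $\Phi=f+c\|\cdot-a\|^2$, $p=p_{1/\rho}(a)$, $r=\|a-p\|$ and $V(z)=\Phi(z)-\Phi(p)$. The function $\Phi$ is $\rho$-strongly convex with $\Lambda$-Lipschitz gradient, where $\Lambda=L+\rho$, and $V(z)\ge\frac\rho2\|z-p\|^2$ on $X$. We normalize $L=1$ and denote by $C_1,C_2,\ldots$ positive constants that depend only on $\rho$.

Start from $z_0=\T(a)$ and put $d=z_0-a$. Since $\nabla\Phi(a)=\nabla f(a)$, the optimality of $p$ and \eqref{eq:VI}--\eqref{eq:h} give
\[
0\le\nabla\Phi(p)^\top(z_0-p)\le(\nabla\Phi(a)-\nabla\Phi(p)+h)^\top(p-z_0)\le\Lambda r^2+2\Lambda r\|d\|-\rho\|d\|^2 .
\]
Hence $\|d\|=O(r)$ and, by smoothness, $V(z_0)=O(r^2)$.

Given $z\in X$, color the agents independently and uniformly with $\chi\ge2$ colors. For each color, broadcast the vector with blocks $a^j$ for the agents of that color and $z^j$ for the others, and keep only the replies of that color. After $\chi$ rounds this produces $y\in X$. Let now $d=y-z$.

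Let $\omega_i$ have blocks $a^j-z^j$ for the agents $j\ne i$ that share the color of $i$, and zero blocks elsewhere. Then $y^i$ minimizes $f(\cdot,(z+\omega_i)^{-i})+c\|\cdot-a^i\|^2$ over $X^i$. Consequently,
\begin{equation}\label{eq:VI2}
(\nabla\Phi(z)+e+h)^\top(x'-y)\ge0\quad\text{for all }x'\in X,
\end{equation}
where
\[
e^i=\nabla^if(z+\omega_i)-\nabla^if(z),\qquad
h^i=\nabla^if(y^i,(z+\omega_i)^{-i})-\nabla^if(z+\omega_i)+\rho d^i .
\]
The vector $h$ again satisfies \eqref{eq:h}.

To bound $e$, let $\omega$ have independent blocks, equal to $a^j-z^j$ with probability $1/\chi$ and to zero otherwise. The law of $\omega_i$ is that of $\omega$ conditioned on block $i$ not being selected, an event of probability at least $1/2$. Therefore
\begin{equation}\label{eq:e}
\E\|e\|^2\le2\sum_{i=1}^m\E\|\nabla^if(z+\omega)-\nabla^if(z)\|^2\le2L^2\,\E\|\omega\|^2=\frac{2L^2}{\chi}\|a-z\|^2 .
\end{equation}
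This bound does not depend on $m$.

Taking $x'=z$ and $x'=p$ in \eqref{eq:VI2} gives, respectively,
\begin{align*}
\nabla\Phi(z)^\top d&\le-\tfrac\rho2\|d\|^2+\tfrac1{2\rho}\|e\|^2,\\
\nabla\Phi(z)^\top d&\le-V(z)-\tfrac\rho2\|p-z\|^2+(\|e\|+\Lambda\|d\|)(\|p-z\|+\|d\|)\\
&\le-V(z)+C_1(\|d\|^2+\|e\|^2).
\end{align*}
A convex combination with a small constant weight on the second estimate yields
\[
\nabla\Phi(z)^\top d\le-V(z)/C_2-\tfrac\rho4\|d\|^2+C_3\|e\|^2 .
\]
Set $z^+=z+\frac{\rho}{2\Lambda}d\in X$. In the descent lemma the terms in $\|d\|^2$ cancel, and we obtain $V(z^+)\le(1-1/C_4)V(z)+C_5\|e\|^2$, with $C_4>1$. Use \eqref{eq:e} and $\|a-z\|^2\le2r^2+4V(z)/\rho$. For $\chi$ larger than a constant,
\[
\E[V(z^+)\mid z]\le\Big(1-\frac1{2C_4}\Big)V(z)+\frac{C_6r^2}{\chi}.
\]
Take $\chi$ to be a large constant times $\alpha^{-2}$, and repeat the step $O(\log(1/\alpha))$ times with fresh colors. The final point satisfies $\rms{z-p}\le\alpha r$, so $\hat g=\rho(a-z)$ is the required estimate.

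At every step $\E V(z)=O(r^2)$, and each broadcast $x$ satisfies $\|x-a\|\le\|z-a\|$. As $r\le\|a-x^*\|$, this proves the bound on the broadcasts. For the deterministic version, give each agent its own color, so that $e=0$. \hfill$\square$

\subsubsection*{Proof of Lemma \ref{lm:lift}}

We use \cite[Proposition~2]{SLB} in the following form. Let $\Phi$ be convex with $\Lambda$-Lipschitz gradient and minimizer $p$. Let $y_0=x_0$ and, for arbitrary errors $e_j$,
\[
x_j=y_{j-1}-\frac{\nabla\Phi(y_{j-1})+e_j}{\Lambda},\qquad y_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1}).
\]
Then, for $j\ge1$,
\begin{equation}\label{eq:SLB}
\Phi(x_j)-\Phi(p)\le\frac{2\Lambda}{(j+1)^2}\Big(\|x_0-p\|+\frac2\Lambda\sum_{l=1}^jl\|e_l\|\Big)^2 .
\end{equation}

Put $\nu=(K-1)\lambda$, $\Phi=F_\lambda+\frac1{2\nu}\|\cdot-a\|^2$ and $\Lambda=K/\nu$. Then $\Phi$ is $\Lambda/K$-strongly convex with $\Lambda$-Lipschitz gradient, and its minimizer satisfies
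\[
\nabla F_{K\lambda}(a)=(a-p)/\nu=\nabla F_\lambda(p).
\]
Let $r=\|a-p\|$. From a possibly random $x_0$, run $\lceil8\sqrt K\rceil\le9\sqrt K$ steps, using the given estimator for $\nabla F_\lambda$. Let $D=\rms{x_0-p}$ and $W=\max_j\rms{e_j}/\Lambda$. If $D$ is finite, then so is $W$, by induction on $j$.

Strong convexity, \eqref{eq:SLB} and Minkowski's inequality give
\begin{equation}\label{eq:run}
\rms{x_j-p}\le\frac{2\sqrt K}{j+1}D+18KW,\qquad\rms{y_j-p}\le3\sqrt KD+54KW .
\end{equation}
Since $\|\nabla F_\lambda(y)\|\le\Lambda(r/K+\|y-p\|)$, the guarantee of the estimator, applied conditionally on the past, implies
\[
W\le\alpha\big(r/K+3\sqrt KD+54KW\big),\qquad\text{so}\qquad W\le2\alpha\big(r/K+3\sqrt KD\big).
\]
The last iterate therefore satisfies
\[
\rms{x_j-p}\le\big(\tfrac14+108\alpha K^{3/2}\big)D+36\alpha r\le\tfrac12D+36\alpha r .
\]
Perform $\lceil\log_2(1/\alpha)\rceil$ such runs, the first starting at $a$ and each later one at the last iterate of the previous run. The final point $x$ satisfies $\rms{x-p}\le73\alpha r$, and we return $\hat g=(a-x)/\nu$.

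In every run $D\le r$, and hence $54KW\le r$. By \eqref{eq:run}, $\rms{y_j-p}\le4\sqrt Kr$. Both $r$ and $\|p-x^*\|$ are at most $\|a-x^*\|$, which gives the bound on the inputs. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm:upper}}

Let
\[
J=\big\lceil\sqrt{\log(2\kappa)}\,\big\rceil,\qquad K=\max\{2,(3\rho/\mu)^{1/J}\},\qquad\alpha_j=\frac{73^{\,j-J}}{6K^{3/2}} .
\]
Then $\log(1/\alpha_0)=O(J)$, and $\alpha_j\le1/(432K^{3/2})$ for $j<J$. Start from the $(1/\rho,\alpha_0)$-estimator of Lemma~\ref{lm:base} and apply Lemma~\ref{lm:lift} $J$ times. The result is a $(\lambda,1/4)$-estimator with $\lambda=K^J/\rho\ge3/\mu$. Its number of rounds is
\[
O(\alpha_0^{-2}J)\,\big(O(\sqrt KJ)\big)^J\le\sqrt\kappa\,e^{O(J\log(2J))}=\kappa^{1/2+o(1)} .
\]
On input $a$, each of its broadcasts satisfies $\rms{x-x^*}\le O((5\sqrt K)^J)\|a-x^*\|\le\kappa^{1/2+o(1)}\|a-x^*\|$.

Starting from $a_0=0$, set $a_{l+1}=a_l-\lambda\hat g_l$, where $\hat g_l$ is the output of this estimator at $a_l$. Then
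\[
\rms{a_{l+1}-x^*}\le\rms{p_\lambda(a_l)-x^*}+\tfrac14\rms{a_l-p_\lambda(a_l)}\le\tfrac12\rms{a_l-x^*}.
\]
Output $a_l$ for $l=\lceil\log_2(3/\varepsilon)\rceil$. By Markov's inequality, its error exceeds $\varepsilon$ with probability at most $1/9$.

It remains to enforce the range. Since $\rms{a_l-x^*}\le2^{-l}$, the sum of $\E\|x-x^*\|^2$ over all broadcasts is at most $\kappa^{3/2+o(1)}$, independently of $\varepsilon$. For a suitable $B=O(\kappa)$, the probability that some broadcast has norm above $B$ is thus at most $1/8$. The coordinator stops and outputs $0$ instead of making such a broadcast. The total probability of failure is below $1/4$.

With the deterministic estimator of Lemma~\ref{lm:base}, the same argument gives $m\kappa^{1/2+o(1)}\log(1/\varepsilon)$ rounds. No randomness is then involved, so the coordinator always succeeds. \hfill$\square$

\begin{thebibliography}{99}

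\bibitem{DMP} L.~Deori, K.~Margellos, and M.~Prandini, ``Regularized Jacobi iteration for decentralized convex optimization with separable constraints,'' arXiv:1604.07814, 2016.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Athena Scientific, 1997.

\bibitem{Cohen} G.~Cohen, ``Optimization by decomposition and coordination: A unified approach,'' \emph{IEEE Trans. Automat. Control}, vol.~23, no.~2, pp.~222--232, 1978.

\bibitem{BMG} G.~Banjac, K.~Margellos, and P.~J. Goulart, ``On the convergence of a regularized Jacobi algorithm for convex optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~63, no.~4, pp.~1113--1119, 2018.

\bibitem{Park} J.~Park, ``Accelerated additive Schwarz methods for convex optimization with adaptive restart,'' arXiv:2011.02695, 2020.

\bibitem{VG} A.~Vasin and A.~Gasnikov, ``Applying potential theory to lower bounds for gradient methods with a relative error oracle,'' arXiv:2611.38643, 2026.

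\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen, ``From potential theory to matrix iterations in six steps,'' \emph{SIAM Review}, vol.~40, pp.~547--578, 1998.

\bibitem{WS} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Advances in Neural Information Processing Systems}, 2016; arXiv:1605.08003.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, pp.~307--345, 2017.

\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Innovations in Theoretical Computer Science}, 2015.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}, ``Parallel coordinate descent methods for big data optimization,'' \emph{Math. Program.}, vol.~156, pp.~433--484, 2016.

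\bibitem{LMH} H.~Lin, J.~Mairal, and Z.~Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{SLB} M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2011; arXiv:1109.2415.

\end{thebibliography}

\end{document}
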